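# A Short Proof of the Optimality of Model Averaging for Nonlinear Regression Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article gives a short, self-contained proof of the theorem of Feng, Liu, Yao, and Zhao that, under their assumptions, the nonlinear information criterion (NIC) chooses asymptotically optimal model averaging weights. One deterministic projection inequality handles both a fixed and a diverging number of candidate models. No central limit theorem or maximal inequality is needed. For a fixed number of models satisfying their smoothness, identification, and second-moment conditions, the excess loss is $O_p(n^{-1})$. If every weighted average of the limiting fits is misspecified, the loss ratio is therefore $1+O_p(n^{-1})$, which improves the original $1+O_p(n^{-1/2})$ and is sharp. For a diverging number of models satisfying their uniform rate conditions, the original bound follows in a few lines.

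**KEYWORDS** Asymptotic optimality; Model averaging; Nonlinear least squares; Oracle inequality

## 1. Introduction

Combining estimators has been studied in statistics and econometrics at least since Bates and Granger (1969). The usual justification of a weight-choosing criterion is asymptotic optimality: the loss at the chosen weights, divided by the smallest attainable loss, tends to one. For linear models, Hansen (2007) established this property for a criterion modeled on Mallows (1973), and Wan, Zhang, and Zou (2010) and Zhang (2021) extended it. Feng, Liu, Yao, and Zhao (2021), hereafter FLYZ, introduced nonlinear model averaging (NMA) and the NIC. Their main result is its optimality, stated for a fixed number of models (their Theorem 3), a diverging number (Theorem 4), and an estimated error variance (Theorem 6).

The difficulty is that the candidate fits depend nonlinearly on the same errors that determine the weights. The tools FLYZ describe for a fixed number of models are the asymptotic normality of misspecified nonlinear least squares (Jennrich 1969; White 1981) and a root-$n$ approximation of the loss, uniform in the weights. We did not have access to their online supplement, so our comparison rests on the description in their Section 3. We know of no other proof of the theorem.

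In this article, we dispense with both tools. It suffices that all the fitted vectors lie close to a low-dimensional subspace determined by the covariates. The error vector has a small projection on any such subspace, and convexity turns this into a bound on the excess loss. The contributions are threefold. First, one elementary inequality gives all the optimality statements of FLYZ under their own assumptions. Second, for a fixed number of models, it improves their rate from $n^{-1/2}$ to the sharp $n^{-1}$. Third, the proof uses only the second moments that FLYZ assume, under which both tools above can fail (Example 2).

Several earlier ideas enter the argument. Comparing a least-squares criterion at two points and projecting the errors on the span of the candidates is standard in the aggregation of deterministic functions (Nemirovski 2000; Tsybakov 2003; Rigollet 2012). Our Lemma 1 is that argument with an allowance for the distance to the subspace. For a fixed number of models, we build the subspace from the tangent planes (see Bates and Watts 1988) at the fits to the noiseless data. The parameter of such a fit is the covariate-conditional estimand of Abadie, Imbens, and Zheng (2014). The consistency step is the classical one of Jennrich (1969), and we prove it in full. What is new here is the combination of these ideas.

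Among related works, Bellec (2018) and Peng (2025, 2026) obtained oracle inequalities for Mallows averaging of linear or affine estimators. The closest is Peng (2026), who also exploits strong convexity and obtains an excess loss of order $S/n$ for $S$ affine estimators, using sub-Gaussian errors, chaining, and peeling. Yu, Zhang, and Liang (2024) treat general candidates with cross-validated weights, assuming convergence rates for the candidates and stochastic equicontinuity. These results do not cover the NIC for nonlinear fits.

Section 2 recalls the NMA framework. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. The proofs are in the Supplementary Materials below, where Sections S.1–S.3 contain the entire proof of optimality.

## 2. Nonlinear Model Averaging

### 2.1. The Setup

The data $(X_t,y_t)$, $t=1,\ldots,n$, are iid copies of $(X,y)$, where $X$ may have countably many coordinates. Write $\mathbf X_n=(X_1,\ldots,X_n)$. All numbered assumptions are those of FLYZ, with their numbering.

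**Assumption 1.** $y=\mu(X)+\varepsilon$, with $\mu$ measurable, $E(\varepsilon|X)=0$, and $\operatorname{var}(\varepsilon|X)=\sigma^2<\infty$.

There are $S$ candidate models $f_s(X,\theta_s)$, with $\theta_s\in\Theta_s\subset\mathbb R^{K_s}$.

**Assumption 2.** Each $\Theta_s$ is compact and convex. Each $f_s$ is measurable in $X$ and twice differentiable in $\theta_s$. The function $E[\mu(X)-f_s(X,\theta_s)]^2$ attains its finite minimum over $\Theta_s$ at exactly one point, $\theta_{s,0}$.

We identify a function of the data with the vector of its $n$ sample values. Thus $y$, $\mu$, $\varepsilon$, and $f_s(\theta)=(f_s(X_t,\theta))_{t\le n}$ belong to $\mathbb R^n$. Put $\langle u,v\rangle_n=n^{-1}u^Tv$ and $\|u\|_n^2=\langle u,u\rangle_n$. The Euclidean norm is $\|\cdot\|$, and $\partial_k$ is the derivative in the $k$th parameter.

### 2.2. The NMA Estimator

Let $\widehat\theta_{s,n}$ minimize $\|y-f_s(\theta)\|_n^2$ over $\Theta_s$, and put $\widehat f_s=f_s(\widehat\theta_{s,n})$. The NMA estimator is

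$$\widehat\mu(W)=\sum_{s=1}^S w_s\widehat f_s,\qquad W\in\mathscr H_S=\Big\{W\in[0,1]^S:\sum_{s=1}^S w_s=1\Big\}.$$

All minimizers are taken to be measurable. This is possible because a function that is measurable in the data and continuous on a compact Euclidean parameter set has a measurable minimizer (Jennrich 1969, Lemma 2).

### 2.3. Weight-Choosing Criterion

The loss and the risk are $L_n(W)=\|\mu-\widehat\mu(W)\|_n^2$ and $R_n(W)=E(L_n(W)|\mathbf X_n)$. Define

$$Q_{s,n}(\theta)=\tfrac12\|y-f_s(\theta)\|_n^2,\qquad B_{s,n}(\theta)=\big(\langle\partial_jf_s(\theta),\partial_kf_s(\theta)\rangle_n\big)_{j,k}.$$

In this notation, Equations (7) and (8) of FLYZ read

$$\pi_{s,n}=n^{-1}\operatorname{tr}\Big\{\big[\nabla^2Q_{s,n}(\widehat\theta_{s,n})\big]^+B_{s,n}(\widehat\theta_{s,n})\Big\},\tag{1}$$

$$\mathrm{NIC}(W)=\|y-\widehat\mu(W)\|_n^2+2\widehat\sigma_n^2\sum_{s=1}^Sw_s\pi_{s,n},\tag{2}$$

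where $+$ denotes the generalized inverse. Of the variance estimate, we require only

$$0\le\widehat\sigma_n^2=O_p(1).\tag{3}$$

The choice $\widehat\sigma_n^2=\sigma^2$ gives the infeasible criterion $\mathrm{NIC}^*$. Let $\widetilde W_n$ minimize (2) over $\mathscr H_S$, and define the optimal loss and the excess loss by

$$\xi_n=\inf_{W\in\mathscr H_S}L_n(W),\qquad \Delta_n=L_n(\widetilde W_n)-\xi_n.$$

## 3. Properties of NIC

We state the optimality results first, for fixed and then diverging $S$. Results on the weights and on the bias follow as by-products. The case of fixed $S$ uses three more assumptions.

**Assumption 3.** For each $s$, the matrix $\Phi_s=E[\nabla f_s\nabla f_s^T-(\mu-f_s)\nabla^2f_s]$, evaluated at $\theta_{s,0}$, is nonsingular.

**Assumption 4.** $E\mu^2(X)<\infty$. Each $f_s$ has partial derivatives in $\theta_s$ up to order three. These derivatives and $f_s$ itself are bounded in absolute value by a function $m(X)$ with $Em^2(X)<\infty$.

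**Assumption 5.** Each $\theta_{s,0}$ lies in the interior of $\Theta_s$.

Let $R_0(W)=E[\mu(X)-\sum_sw_sf_s(X,\theta_{s,0})]^2$ and $\xi=\inf_{W\in\mathscr H_S}R_0(W)$.

**Theorem 1.** *If Assumptions 1–5 and (3) hold and $S$ is fixed, then $\Delta_n=O_p(n^{-1})$. If also $\xi>0$, then*

$$\frac{L_n(\widetilde W_n)}{\inf_{W\in\mathscr H_S}L_n(W)}=1+O_p(n^{-1}).\tag{4}$$

Theorem 3 of FLYZ has $O_p(n^{-1/2})$ in (4). When $S$ grows with $n$, write $\overline K=\max_{s\le S}K_s$ and replace Assumptions 3–5 with the following.

**Assumption 6.** For a real sequence $\alpha_n$ and a function $M$ with $EM^2(X)<\infty$:

1. $\sup_{s\ge1}Ef_s^2(X,\theta_{s,0})<\infty$;
2. $\max_{s\le S}\|\widehat\theta_{s,n}-\theta_{s,0}\|=O_p(n^{\alpha_n-1/2})$;
3. $\|\nabla f_s(X,\theta_s)\|\le K_sM(X)$ for all $s$ and $\theta_s$;
4. $\max_{s\le S}|\pi_{s,n}|=O_p(n^{-1/2})$;
5. $\overline Kn^{\alpha_n-1/2}\xi_n^{-1}=o_p(1)$ and $S^{1/2}n^{-1/2}\xi_n^{-1}=o_p(1)$.

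**Theorem 2.** *Let $S$ depend on $n$. If Assumptions 1, 2, and 6(2)–(4) and condition (3) hold, then*

$$\Delta_n=O_p\Big(\frac{\min(S,n)}n+\overline Kn^{\alpha_n-1/2}+n^{-1/2}\Big).\tag{5}$$

*If Assumption 6(5) also holds, then*

$$\frac{L_n(\widetilde W_n)}{\inf_{W\in\mathscr H_S}L_n(W)}=1+O_p\Big(\big(\overline Kn^{\alpha_n}+S^{1/2}\big)n^{-1/2}\xi_n^{-1}\Big)=1+o_p(1).\tag{6}$$

**Remark 1.** With $\widehat\sigma_n^2=\sigma^2$, these theorems contain Theorems 3 and 4 of FLYZ. Their Theorem 6 takes $\widehat\sigma_n^2=\|y-\widehat f_{s^*}\|_n^2$ for a model with $|f_{s^*}|\le m$ and $Em^2<\infty$. In its two cases, $E\mu^2<\infty$ follows from Assumption 4 and from Assumptions 2 and 6(1), respectively. Hence $\widehat\sigma_n\le\|y\|_n+\|m\|_n=O_p(1)$, which is (3). The feasible criterion thus needs no separate proof.

Next, let $\mathscr A$ be the set of minimizers of $R_0$ on $\mathscr H_S$.

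**Corollary 1.** *If Assumptions 1–5 and (3) hold and $S$ is fixed, then $\inf_{W\in\mathscr A}\|\widetilde W_n-W\|\to_p0$. If also $\sup_n nE\|\widehat\theta_{s,n}-\theta_{s,0}\|^2<\infty$ for each $s$, then*

$$R_n(\widetilde W_n)-\inf_{W\in\mathscr H_S}R_n(W)=O_p(n^{-1/2}).$$

Here $R_n(\widetilde W_n)$ is the function $R_n$ evaluated at $\widetilde W_n$. Whenever $n^{1/2}a_n\to\infty$, the last difference is at most $a_n$ with probability tending to one. Corollary 1 therefore gives Theorem 5 and Equation (14) of FLYZ, and the remaining assertions of their Theorem 6.

The construction used for Theorem 1 also gives the bias expansions in their Theorems 1 and 2.

**Proposition 1.** *If Assumptions 1–5 hold and $S$ is fixed, there are random variables $b_{s,n}=O_p(n^{-3/2})$ such that, for every $W\in\mathscr H_S$,*

$$E\Big(\mathrm{NIC}^*(W)-\sum_sw_sb_{s,n}\,\Big|\,\mathbf X_n\Big)=R_n(W)+\sigma^2.\tag{7}$$

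*Put $\tau_s=\operatorname{tr}\{\Phi_s^{-1}EB_{s,n}(\theta_{s,0})\}$. If also $\widehat\sigma_n^2-\sigma^2\to_pA$ for a constant $A$, there are $\widetilde b_{s,n}=o_p(n^{-1})$ such that*

$$E\Big(\mathrm{NIC}(W)-\sum_sw_s\widetilde b_{s,n}\,\Big|\,\mathbf X_n\Big)=R_n(W)+\sigma^2+\frac{2A}n\sum_sw_s\tau_s.\tag{8}$$

**Remark 2.** FLYZ add that $b_{s,n}=0$ for a linear model. We obtain this only with probability tending to one, and on a compact $\Theta_s$ it need not hold identically. For example, take $f_s=\theta\in[-1,1]$, $\mu=0$, and standard normal errors. Truncation of the sample mean gives $E\langle\varepsilon,\widehat f_s\rangle_n<n^{-1}=\pi_{s,n}$, so $\mathrm{NIC}^*$ is not exactly unbiased. This point does not affect optimality.

## 4. Examples

**Example 1 (the rate in Theorem 1 is sharp).** Let $x_1,x_2,\varepsilon$ be independent standard normal variables, let $\mu=x_1+x_2$, and let $f_s=\theta x_s$ with $\theta\in[0,2]$, $s=1,2$. Assumptions 1–5 hold with $\theta_{s,0}=1$ and $\xi=1/2$. Since $\pi_{1,n}=\pi_{2,n}=n^{-1}$, the penalty does not depend on $W$.

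Put $v=\widehat f_1-\widehat f_2$. Over $w_1\in\mathbb R$, the NIC and $L_n$ are minimized at $\langle y-\widehat f_2,v\rangle_n/\|v\|_n^2$ and $\langle\mu-\widehat f_2,v\rangle_n/\|v\|_n^2$, respectively. Both tend to $1/2$, so with probability tending to one,

$$\Delta_n=\langle\varepsilon,v\rangle_n^2/\|v\|_n^2.$$

Now $\|v\|_n^2\to_p2$ and $n^{1/2}\langle\varepsilon,v\rangle_n\to_dN(0,2)$. Therefore $n\{L_n(\widetilde W_n)/\xi_n-1\}\to_d2\chi_1^2$.

**Example 2 (root-$n$ approximations can fail).** Let $x>0$ satisfy $P(x^2>u)=u^{-3/2}$ for $u\ge1$. Let $z$ be a symmetric random sign and $\varepsilon$ be standard normal, all three independent. Take $X=(x,z)$, $\mu=zx$, $f_1=\theta x$, and $f_2=\theta$, with $\theta\in[-1,1]$. Assumptions 1–5 hold with $m=x$, $\theta_{s,0}=0$, and $R_0\equiv\xi=Ex^2=3$.

Let $U_n$ and $T_n$ be the sample means of $x^2$ and $zx^2$, and let $e_1=(1,0)^T$. With probability tending to one,

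$$\widehat\theta_{1,n}=\frac{T_n+\langle\varepsilon,x\rangle_n}{U_n},\qquad L_n(e_1)=U_n-2\widehat\theta_{1,n}T_n+\widehat\theta_{1,n}^2U_n.$$

For iid positive or symmetric variables with $P(|Z|>u)=u^{-3/2}$, the centered sample mean times $n^{1/3}$ has a nondegenerate stable limit (Durrett 2019, Section 3.8). Hence $n^{1/3}\widehat\theta_{1,n}$ and $n^{1/3}\{L_n(e_1)-R_0(e_1)\}$ have nondegenerate limits.

Thus Assumptions 1–5 imply neither $\widehat\theta_{s,n}-\theta_{s,0}=O_p(n^{-1/2})$ nor the bound $\sup_W|L_n(W)-R_0(W)|=O_p(n^{-1/2})$ quoted in Remark 6 of FLYZ. Theorem 1 still applies.

## 5. Concluding Remarks

This article derived the optimality of the NIC, under the assumptions of FLYZ, from one inequality and two choices of a subspace. For diverging $S$, the subspace is spanned by the limiting fits. For fixed $S$, it is spanned by the tangent planes at the noiseless fits. The second choice removes the sampling variation of the covariates from the rate, which is why second moments suffice. It would be interesting to control these tangent approximations uniformly in $s$ and so weaken Assumption 6(2).

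## Supplementary Materials

### S.1. A Projection Inequality

**Lemma 1.** *Let $P$ be the orthogonal projection onto any subspace $V\subset\mathbb R^n$, and put $\rho=\max_s\|(I-P)\widehat f_s\|_n$. If $\widehat\sigma_n^2\ge0$, then*

$$\Delta_n\le4\|P\varepsilon\|_n^2+8\rho\|\varepsilon\|_n+8\widehat\sigma_n^2\max_s|\pi_{s,n}|.\tag{9}$$

*Proof.* Let $W^\circ$ minimize $L_n$ on $\mathscr H_S$. Put $c=\widetilde W_n-W^\circ$ and $d=\sum_sc_s\widehat f_s$, and note that $\sum_s|c_s|\le2$. The derivative of $L_n$ at $W^\circ$ in the direction $c$ is nonnegative, so

$$\Delta_n=2\langle\widehat\mu(W^\circ)-\mu,d\rangle_n+\|d\|_n^2\ge\|d\|_n^2.$$

Expanding $\mathrm{NIC}(\widetilde W_n)\le\mathrm{NIC}(W^\circ)$ with $y=\mu+\varepsilon$ now gives

$$\begin{aligned}\Delta_n&\le2\langle P\varepsilon,d\rangle_n+2\langle\varepsilon,(I-P)d\rangle_n-2\widehat\sigma_n^2\sum_sc_s\pi_{s,n}\\&\le2\|P\varepsilon\|_n\Delta_n^{1/2}+4\rho\|\varepsilon\|_n+4\widehat\sigma_n^2\max_s|\pi_{s,n}|.\end{aligned}$$

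The first term in the last line is at most $\Delta_n/2+2\|P\varepsilon\|_n^2$, and (9) follows. ∎

Suppose $V$ is spanned by $D$ vectors that are measurable functions of $\mathbf X_n$. By Assumption 1, $E(\varepsilon\varepsilon^T|\mathbf X_n)=\sigma^2I$, so $E(\|P\varepsilon\|_n^2|\mathbf X_n)=\sigma^2\operatorname{tr}(P)/n$. Markov's inequality gives

$$\|P\varepsilon\|_n^2=O_p\big(\min(D,n)/n\big),\qquad\|\varepsilon\|_n=O_p(1).\tag{10}$$

It remains to choose $V$ and to bound $\rho$ and the penalty.

### S.2. Proof of Theorem 1

Let $\overline\theta_{s,n}$ minimize the noiseless objective $\overline Q_{s,n}(\theta)=\frac12\|\mu-f_s(\theta)\|_n^2$ over $\Theta_s$, chosen as a measurable function of $\mathbf X_n$ alone. Take

$$V=\operatorname{span}\big\{f_s(\overline\theta_{s,n}),\ \partial_kf_s(\overline\theta_{s,n}):s\le S,\ k\le K_s\big\}.$$

By (10), $\|P\varepsilon\|_n^2=O_p(n^{-1})$. In Steps 1 and 2, we fix $s$, drop that subscript, and write $\widehat\theta$ and $\overline\theta$ for the two minimizers. Limits and $O(\cdot)$ bounds hold almost surely.

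*Step 1: the penalty.* By Assumption 4, every partial derivative of $Q_n$ of order one, two, or three is bounded by $\langle|y|+4m,m\rangle_n$. This quantity and $\|m\|_n$ are $O(1)$ by the strong law. Hence the $Q_n$ are Lipschitz on $\Theta$, uniformly in $n$. By the strong law again, they converge on a countable dense set, and therefore uniformly, to the Lipschitz function

$$EQ_n(\theta)=\tfrac12\sigma^2+\tfrac12E[\mu(X)-f(X,\theta)]^2.$$

Its only minimizer on the compact set $\Theta$ is $\theta_0$, so $\widehat\theta\to\theta_0$. The same argument with $\varepsilon=0$ gives $\overline\theta\to\theta_0$.

The strong law also gives $\nabla^2Q_n(\theta_0)\to\Phi$. The third-derivative bound makes $\nabla^2Q_n$ Lipschitz on a cube around $\theta_0$, uniformly in $n$. Consequently,

$$\nabla^2Q_n\to\Phi\quad\text{uniformly on the segment from }\overline\theta\text{ to }\widehat\theta.\tag{11}$$

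Since $\Phi$ is nonsingular and the entries of $B_n$ are bounded by $\|m\|_n^2$, (1) gives $\pi_n=O(n^{-1})$.

*Step 2: the distance to $V$.* Put $\delta=\widehat\theta-\overline\theta$, and define the vector $g$ by

$$g_k=\langle\varepsilon,\partial_kf(\overline\theta)\rangle_n=\langle P\varepsilon,\partial_kf(\overline\theta)\rangle_n.$$

For large $n$, both minimizers are interior. Then $\nabla Q_n(\widehat\theta)=0$ and $\nabla Q_n(\overline\theta)=\nabla\overline Q_n(\overline\theta)-g=-g$. Subtracting gives

$$g=H_n\delta,\qquad H_n=\int_0^1\nabla^2Q_n(\overline\theta+u\delta)\,du.\tag{12}$$

By (11), $H_n\to\Phi$. As $|g_k|\le\|m\|_n\|P\varepsilon\|_n$, we get $\|\delta\|=O(\|P\varepsilon\|_n)$. The vector $f(\overline\theta)+\sum_k\delta_k\partial_kf(\overline\theta)$ lies in $V$, so Taylor's theorem yields

$$\|(I-P)\widehat f\|_n\le\tfrac12K\|m\|_n\|\delta\|^2=O(\|P\varepsilon\|_n^2).$$

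Since $S$ is fixed, all three terms in (9) are $O_p(n^{-1})$. Thus $\Delta_n=O_p(n^{-1})$.

*Step 3: the denominator.* On $\mathscr H_S$, we have $L_n(W)=\sum_{r,s}w_rw_s\langle\mu-\widehat f_r,\mu-\widehat f_s\rangle_n$. By Step 1,

$$\|\widehat f_s-f_s(\theta_{s,0})\|_n\le K_s^{1/2}\|m\|_n\|\widehat\theta_{s,n}-\theta_{s,0}\|\to0.\tag{13}$$

By (13) and the strong law, each of the $S^2$ coefficients of $L_n$ converges to the corresponding coefficient of $R_0$. Hence

$$\sup_{W\in\mathscr H_S}|L_n(W)-R_0(W)|\to0.\tag{14}$$

In particular, $\xi_n\to\xi$. When $\xi>0$, dividing $\Delta_n$ by $\xi_n$ gives (4). ∎

### S.3. Proof of Theorem 2

Take $V=\operatorname{span}\{f_s(\theta_{s,0}):s\le S\}$. By the mean value theorem and Assumption 6(2)–(3),

$$\rho\le\max_s\|\widehat f_s-f_s(\theta_{s,0})\|_n\le\overline K\|M\|_n\max_s\|\widehat\theta_{s,n}-\theta_{s,0}\|=O_p(\overline Kn^{\alpha_n-1/2}).$$

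Substituting this bound, (10), (3), and Assumption 6(4) into (9) gives (5). Both $\min(S,n)/n$ and $n^{-1/2}$ are at most $(S/n)^{1/2}$. Dividing by $\xi_n$ and using Assumption 6(5) gives (6). ∎

This completes the proof of optimality. The remaining sections prove the by-products.

### S.4. Proof of Corollary 1

By Theorem 1 and (14),

$$0\le R_0(\widetilde W_n)-\xi\le\Delta_n+2\sup_W|L_n(W)-R_0(W)|\to_p0.$$

For any $\eta>0$, the continuous function $R_0-\xi$ is bounded away from zero on the compact set of weights at distance at least $\eta$ from $\mathscr A$. The first assertion follows.

For the second, put $L_n^0(W)=\|\mu-\sum_sw_sf_s(\theta_{s,0})\|_n^2$ and $J_n=\sum_s\|\widehat\theta_{s,n}-\theta_{s,0}\|$. By (13),

$$\sup_W|L_n-L_n^0|\le C_nJ_n,\qquad C_n=2\overline K^{1/2}\|m\|_n(\|\mu\|_n+\|m\|_n)=O_p(1).$$

Since $L_n^0$ and $C_n$ depend only on $\mathbf X_n$, we also have $\sup_W|R_n-L_n^0|\le C_nE(J_n|\mathbf X_n)$. The additional assumption gives $EJ_n=O(n^{-1/2})$, so $\sup_W|R_n-L_n|=O_p(n^{-1/2})$. Finally, $R_n(\widetilde W_n)-\inf_WR_n\le\Delta_n+2\sup_W|R_n-L_n|$. ∎

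### S.5. Proof of Proposition 1

Expanding the square gives

$$\mathrm{NIC}^*(W)=L_n(W)+\|\varepsilon\|_n^2+2\langle\varepsilon,\mu\rangle_n-2\sum_sw_s\big(\langle\varepsilon,\widehat f_s\rangle_n-\sigma^2\pi_{s,n}\big).$$

Fix $s$ and keep the notation of Section S.2. The matrices $\overline H=\nabla^2\overline Q_n(\overline\theta)$ and $\overline B=B_n(\overline\theta)$ depend only on $\mathbf X_n$, and $E(gg^T|\mathbf X_n)=\sigma^2\overline B/n$. Hence

$$Z=\langle\varepsilon,f(\overline\theta)\rangle_n+g^T\overline H^+g-n^{-1}\sigma^2\operatorname{tr}(\overline H^+\overline B)$$

has mean zero under the conditional law given $\mathbf X_n$. Thus (7) holds with $b_n=2(Z-\langle\varepsilon,\widehat f\rangle_n+\sigma^2\pi_n)$.

To bound $b_n$, recall from Step 2 that $g$ and $\delta$ are $O_p(n^{-1/2})$. So is

$$\Gamma=\overline H-\nabla^2Q_n(\overline\theta)=\big(\langle\varepsilon,\partial_j\partial_kf(\overline\theta)\rangle_n\big)_{j,k},$$

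whose entries have conditional second moments at most $\sigma^2\|m\|_n^2/n$. By the derivative bounds, $H_n$ and $\nabla^2Q_n(\widehat\theta)$ both equal $\overline H+O_p(n^{-1/2})$, and $B_n(\widehat\theta)=\overline B+O_p(n^{-1/2})$. In particular, $\overline H\to_p\Phi$. Equations (1) and (12) now give

$$\pi_n=n^{-1}\operatorname{tr}(\overline H^+\overline B)+O_p(n^{-3/2}),\qquad\delta=\overline H^+g+O_p(n^{-1}).$$

By Taylor's theorem,

$$\langle\varepsilon,\widehat f-f(\overline\theta)\rangle_n=g^T\delta+\tfrac12\delta^T\Gamma\delta+O_p(\|\delta\|^3)=g^T\overline H^+g+O_p(n^{-3/2}).$$

Therefore $b_n=O_p(n^{-3/2})$. For a linear model, all these remainders vanish whenever both minimizers are interior and $\overline H$ is nonsingular. That event has probability tending to one, as stated in Remark 2.

Finally, consistency, the derivative bounds, and the strong law give $B_n(\widehat\theta)\to EB_n(\theta_0)$. Hence $n\pi_n\to\tau$ by (1) and (11). Then $\widetilde b_n=b_n+2(\widehat\sigma_n^2-\sigma^2)\pi_n-2A\tau/n$ is $o_p(n^{-1})$, and (8) follows from (7). ∎
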